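# Adaptive Linear Queries with Local Differential Privacy at the Optimal Offline Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating $d$ linear queries over an unknown distribution on a domain of size $J$, from $n$ users, under $\epsilon$-local differential privacy (LDP) with $\epsilon\le 1$. Bassily (2019) showed that if the queries are given in advance, as a matrix whose columns have $L_2$ norm at most $r$, then $L_2$ error $O\big(r(\log J\log n/(n\epsilon^2))^{1/4}\big)$ is achievable for every $d$.

We remove the assumption that the queries are given in advance, and we make the bound tight. Our protocol answers each query before seeing the next, even when the analyst knows the distribution and sees all earlier messages. It satisfies pure LDP, runs in polynomial time, and uses one bit per user per query. Its $L_2$ error is of order
$$r\cdot\min\left\{1,\ \left(\frac{\log\big(2+J/(\epsilon\sqrt n)\big)}{n\epsilon^2}\right)^{1/4},\ \sqrt{\frac{\min(d,J)}{n\epsilon^2}}\right\}.$$
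A matching lower bound holds for offline queries, for all $n,d,J$. Thus adaptivity costs only a constant factor, and the factor $\log^{1/4}J$ is necessary on large domains, as Bassily conjectured.

We also show that users must take part repeatedly. On domains of size $\mathrm{poly}(d)$, our protocol reaches any constant error with $O(\log d/\epsilon^2)$ users. Protocols that contact each user once need $\Omega(d)$ users.

## 1 Introduction

In the local model of differential privacy [DMNS06], users randomize their own data, and privacy must hold against anyone who sees all the messages. A basic task in this model is linear queries estimation. Each of $n$ users holds an independent sample $v_i$ from an unknown distribution $p$ on $[J]$. A server wants to estimate $\langle q_k,p\rangle$ for queries $q_1,\dots,q_d\in\mathbb R^J$. We write $A\in\mathbb R^{d\times J}$ for the matrix with these rows, and $\mathcal C_2(r)$ for the class of matrices whose columns have $L_2$ norm at most $r$.

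The main theorem of Bassily [Bas19, Theorem 3.4] gives an $\epsilon$-LDP protocol that estimates $Ap$, for any $A\in\mathcal C_2(r)$, with $L_2$ error
$$O\left(r\cdot\min\left\{\Big(\frac{\log J\,\log n}{n\epsilon^2}\Big)^{1/4},\ \sqrt{\frac{d\log n}{n\epsilon^2}}\right\}\right).\tag{1}$$
The first term is useful even when there are far more queries than users.

**Offline versus adaptive queries.** The protocol behind (1) is *offline*: it needs all of $A$ at the start. Each user applies rejection sampling to an entire column of $A$. The server then projects the entire vector of noisy answers onto a polytope, following [NTZ13]. Neither step is available when each query is chosen after the previous one has been answered.

For such *adaptive* queries, [Bas19] assigns a separate group of about $n/d$ users to each query. This is optimal for the $L_\infty$ error of uniformly bounded queries. On $\mathcal C_2(r)$, however, it gives $L_2$ error of order $rd/(\epsilon\sqrt n)$, which is trivial once $d\ge\epsilon\sqrt n$.

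In this work we show that the dimension-free guarantee holds for adaptive queries too, in its optimal form.

### 1.1 Results and comparison to previous works

Throughout, $J\ge2$, $0<\epsilon\le1$, and logarithms are natural. We write
$$N=n\epsilon^2,\qquad \Lambda(N)=\log\Big(2+\frac J{\sqrt N}\Big),\qquad \rho(N)=\min\left\{1,\ \Big(\frac{\Lambda(N)}{N}\Big)^{1/4},\ \sqrt{\frac{\min(d,J)}{N}}\right\}.$$
Table 1 lists our bounds.

| Problem | Upper bound (this work) | Upper bound (previous work) | Lower bound (this work) |
|---|---|---|---|
| Adaptive queries | $\rho(N)$ | $d/\sqrt N$, by the protocol of [Bas19, §5] | $\rho(N)$ |
| Offline queries | $\rho(N)$ | $\min\{(\log J/N)^{1/4},\sqrt{\min(d,J)/N}\}$ [Bas19, BBNS19, ENU20] | $\rho(N)$ |
| Adaptive queries, $b$ rounds per user | $\rho(N_b)$ | – | $\min\{1,N_b^{-1/4},\sqrt{d/N_b}\}$ |

*Table 1: $L_2$ error on $\mathcal C_2(1)$, up to absolute constants. Here $N_b=Nb/d$. The last lower bound assumes $J\ge64n^2(d+1)$.*

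**Adaptive linear queries.** Our main result, Theorem 3.4, gives $L_2$ error $O(r\rho(N))$ against every adaptive analyst whose queries form a matrix in $\mathcal C_2(r)$. The error is measured against the population values $Ap$. To our knowledge, no dimension-free bound was known for this problem in the local model.

We also obtain $L_\infty$ error $O(r\sqrt{\log(2d)/N})$ (Theorem 3.2). Queries bounded by $r$ in $L_\infty$ form a matrix in $\mathcal C_2(r\sqrt d)$, so this recovers the adaptive bound of [Bas19]. For such queries, Theorem 3.4 gives root-mean-square error $O(r(\log J/N)^{1/4})$ per query, however many are asked.

The proof has three parts.

1. *An online randomizer.* Gaussian noise can be added online under a per-element $L_2$ budget [FZ21], but it does not give pure privacy. The closest pure randomizer we know is FutureRand [OWW22], which builds on [BNS18] and handles sparse streams with entries in $\{-1,0,1\}$. We handle all real streams of bounded $L_2$ norm by sampling from a complex Riesz product. This product is a classical tool of harmonic analysis [SZ47, Ble14].

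2. *A bound on overfitting.* The same users answer every query, so their replies are biased given the past. As in [JLN+20], we study the posterior distribution of the data. A martingale argument bounds the total squared bias over all rounds by $O(r^2/n)$.

3. *A replacement for projection.* The server runs an online learner on the users' bits, in the spirit of private multiplicative weights [HR10] and online regression [KW97]. The update rules and their regret analyses are those of Prod [CMS07] and online gradient descent [Zin03].

**Offline queries and tightness.** Błasiok, Bun, Nikolov and Steinke [BBNS19] gave a sub-Gaussian randomizer that removes the factor $\log n$ from (1). They also gave offline protocols that are optimal for each matrix at constant error. Edmonds, Nikolov and Ullman [ENU20] approximately characterized the offline $L_\infty$ error of non-interactive protocols. Our guarantees are worst-case over $\mathcal C_2(r)$, as in [Bas19], and do not subsume these per-matrix results.

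Theorem 3.7 shows that $r\rho(N)$ is optimal even for offline queries and fully interactive protocols. This confirms the conjecture in [Bas19, §3.3]. The argument is a standard one. Related logarithmic lower bounds were known at constant error [BBNS19] and for sparse distribution estimation [AKLS21]; here we need a bound for every $n,d,J$. The form of $\Lambda$ is familiar from Gaussian estimation over $\ell_1$ balls [DJ94].

**Limited participation.** Our protocol returns to the same users in every round. Theorem 4.1 shows that this is essentially necessary. On large domains, allowing each user $b$ rounds on average reduces the effective sample size from $N$ to $Nb/d$, up to a factor $\Lambda^{1/4}$ in the error. For $b=1$ this gives an exponential gap between sequential and full interaction, for counting queries that arrive online. The first such exponential gap was proved for a different problem by Joseph, Mao and Roth [JMR20].

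**The centralized model.** Bun, Steinke and Ullman [BSU17] initiated the systematic comparison of offline, online and adaptive queries with a trusted curator. Recent mechanisms match offline factorization mechanisms up to polylogarithmic factors, for online queries [NTU26] and for adaptive ones [NT26]. Those results concern $L_\infty$ error in the centralized model, and the adaptive mechanism relies on private threshold tests run by the curator.

## 2 Preliminaries and Definitions

We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants.

### 2.1 Local differential privacy

A protocol has $d$ rounds. In round $k$, an *analyst* announces $q_k$. The server then calls on users, in any order and any number of times. A user who is called sends a message computed from her input, her private coins and the transcript so far. The round ends when the server announces an answer $\hat y_k$.

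The transcript $T_k$ consists of all queries, server coins, messages and answers through round $k$. The analyst may choose $q_k$ using $p$, $T_{k-1}$ and its own coins. It is *$r$-bounded* if, on every transcript,
$$\sum_{k=1}^d q_k(v)^2\le r^2\qquad\text{for all }v\in[J].$$
Users can check this condition as the queries arrive.

**Definition 2.1 ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if, for every $r$-bounded analyst, changing one user's input changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

### 2.2 Accuracy definitions

The *adaptive $L_2$ error* of a protocol is the supremum of $\mathbb E\|\hat y-Ap\|_2$ over all $p$ and all $r$-bounded analysts. Here $A$ is the random matrix of queries actually asked, and the expectation includes the draw of the inputs from $p^n$.

For the *offline $L_2$ error*, the matrix $A\in\mathcal C_2(r)$ is fixed and is known to the protocol from the start.

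By scaling, all proofs take $r=1$. We write $\mu_k=\langle q_k,p\rangle$.

### 2.3 Facts about transcripts

Our lower bounds use the product structure of interactive protocols, as in [DR19, JMNR19]. We write the arguments for discrete transcripts. In general, one replaces probabilities by densities with respect to the law of the transcript on a fixed data set.

Fix the queries. On inputs $v_1,\dots,v_n$, the probability of a transcript $T_k$ equals a factor that does not depend on the inputs, times $\prod_i\ell_{i,k}(v_i)$. Here $\ell_{i,k}(v)$ is the probability that user $i$, holding $v$, sends her messages in $T_k$ when everyone else behaves as in $T_k$. It is determined by $T_k$, and we use three properties.

- For every transcript that can occur, privacy gives $\max_v\ell_{i,k}(v)\le e^\epsilon\min_v\ell_{i,k}(v)$.
- If user $i$ is not called in round $k$, then $\ell_{i,k}=\ell_{i,k-1}$.
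- For inputs drawn from $p^n$, the product becomes $\prod_i\langle\ell_{i,k},p\rangle$.

**Lemma 2.2.** *Fix an $\epsilon$-LDP protocol and the queries. Let $P,P'$ be the laws of the transcript under $p,p'$, where $\mathrm{TV}(p,p')\le\tau\le1$. For $0\le j<k\le d$, let $\nu$ be the number of users called in rounds $j+1,\dots,k$. Then*
$$\mathbb E_P\,\mathrm{KL}\big(P(T_k\mid T_j)\,\big\|\,P'(T_k\mid T_j)\big)\le32\,\epsilon^2\tau^2\,\mathbb E_P\,\nu .$$

*Proof.* Let $R_{i,k}=\langle\ell_{i,k},p'\rangle/\langle\ell_{i,k},p\rangle$. This is the likelihood ratio of $T_k$ when only user $i$ has her distribution changed to $p'$. It is therefore a martingale in $k$ under $P$.

By privacy, both $R_{i,k}$ and its inverse are at most $1+(e^\epsilon-1)\tau$. Hence $u_i=\log(R_{i,k}/R_{i,j})$ satisfies $|u_i|\le\min(2,4\epsilon\tau)$. Also $\mathbb E_Pe^{u_i}=1$, and $u_i=0$ unless user $i$ is called in these rounds. The left side of the claim equals
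$$-\sum_i\mathbb E_Pu_i=\sum_i\mathbb E_P\big[e^{u_i}-1-u_i\big]\le2\sum_i\mathbb E_Pu_i^2\le32\,\epsilon^2\tau^2\,\mathbb E_P\nu.\qquad\square$$

We also use a standard fact about sampling without replacement. The average of a uniformly random $m$-element subset of a finite population has variance at most $1/m$ times the population variance.

## 3 LDP Protocols for Adaptive Linear Queries

Section 3.1 gives the local randomizer and, as a warm-up, analyzes the plain average of its outputs. Section 3.2 removes the dependence on $d$. Section 3.3 proves the matching lower bound.

### 3.1 An online local randomizer

Let $\iota=\sqrt{-1}$ and $\kappa=\epsilon/4$. Each user stores one complex number.

> **Algorithm 1: local randomization of a user with input $v$**
>
> 1. Set $Z=1$.
> 2. On receiving a query $q$, send $x\in\{-1,1\}$ with probability
> $$\frac12\cdot\frac{1+\kappa\operatorname{Im}\big(Z\,(1+\iota x\,q(v))\big)}{1+\kappa\operatorname{Im}Z}.$$
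> 3. Replace $Z$ by $Z\,(1+\iota x\,q(v))$ and return to Step 2.

**Theorem 3.1 (Privacy guarantee).** *For $1$-bounded analysts, Algorithm 1 is well defined. Any protocol in which each user sends only the output of one run of Algorithm 1 is $\epsilon$-LDP.*

*Proof.* After $k$ rounds, $|Z|^2=\prod_{j\le k}(1+q_j(v)^2)\le e$. So $\kappa|Z|\le0.42\,\epsilon$ at all times, and the two probabilities in Step 2 are positive. They sum to one because the terms linear in $x$ cancel.

Along any transcript, the user's probabilities telescope to
$$2^{-k}\Big(1+\kappa\operatorname{Im}\prod_{j\le k}\big(1+\iota x_jq_j(v)\big)\Big).\tag{2}$$
No other factor in the probability of the transcript depends on her input. Changing $v$ changes (2) by a factor of at most $(1+0.42\epsilon)/(1-0.42\epsilon)$. This is at most $e^\epsilon$, since $\tanh(\epsilon/2)\ge0.46\,\epsilon$ on $[0,1]$. $\square$

Now let $n$ users run Algorithm 1 on all the queries. Write $x_{i,k}$ for the bit of user $i$ in round $k$.

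**Theorem 3.2 (Accuracy of averaging).** *For every $p$ and every $1$-bounded analyst, the answers $\bar y_k=\frac1{n\kappa}\sum_ix_{i,k}$ satisfy*
$$\mathbb E\|\bar y-Ap\|_2^2\le\frac{148\,d}{N},\qquad\mathbb E\|\bar y-Ap\|_\infty\le C\sqrt{\frac{\log(2d)}N}.$$

For fixed queries, expanding (2) shows that $x_{i,k}/\kappa$ is unbiased. For adaptive queries, we must control its bias given the past. This bias can be of constant order for one user, but the next lemma shows that it nearly cancels across users.

Let $\mathcal F_k$ be generated by the transcript just before these $n$ users reply in round $k$. It includes $q_k$, and it may include messages of other users whose inputs are independent of theirs. Define
$$\beta_{i,k}=\frac{\mathbb E[x_{i,k}\mid\mathcal F_k]}\kappa-\mu_k,\qquad\bar\beta_k=\frac1n\sum_i\beta_{i,k},\qquad s_k=\sum_vp(v)q_k(v)^2 .$$
Note that $\sum_ks_k\le1$ on every transcript.

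**Lemma 3.3.** *Given $\mathcal F_k$, the bits $x_{1,k},\dots,x_{n,k}$ are independent. Moreover, $\beta_{i,k}^2\le16s_k$, and*
$$\mathbb E\sum_k\bar\beta_k^2\le\frac{132}n\,\mathbb E\sum_ks_k .$$

*Proof.* For every $v\in[J]$, define the $\mathcal F_k$-measurable quantities
$$Z_{i,k}(v)=\prod_{j<k}\big(1+\iota x_{i,j}q_j(v)\big),\qquad L_{i,k}=1+\kappa\sum_vp(v)\operatorname{Im}Z_{i,k}(v),\qquad U_{i,k}(v)=\frac{Z_{i,k}(v)}{L_{i,k}}.$$
Then $|U_{i,k}(v)|\le\sqrt e/0.58\le3$.

By (2) and Bayes' rule, the inputs are independent given $\mathcal F_k$, with
$$\mathbb P[v_i=v\mid\mathcal F_k]=p(v)\,\frac{1+\kappa\operatorname{Im}Z_{i,k}(v)}{L_{i,k}}.$$
Hence the bits are conditionally independent as well. Given also $v_i=v$, the mean of $x_{i,k}$ is $\kappa q_k(v)\operatorname{Re}Z_{i,k}(v)/(1+\kappa\operatorname{Im}Z_{i,k}(v))$. Therefore
$$\theta_{i,k}:=\mathbb E[x_{i,k}\mid\mathcal F_k]=\kappa\sum_vp(v)q_k(v)\operatorname{Re}U_{i,k}(v).\tag{3}$$
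By Cauchy–Schwarz, $\theta_{i,k}^2\le\frac9{16}s_k$ and $\beta_{i,k}^2\le16s_k$.

Next, (3) gives $L_{i,k+1}=L_{i,k}(1+x_{i,k}\theta_{i,k})$, and so
$$U_{i,k+1}(v)-U_{i,k}(v)=U_{i,k}(v)\,\big(\iota q_k(v)-\theta_{i,k}\big)\,\frac{x_{i,k}}{1+x_{i,k}\theta_{i,k}}.$$
Given $\mathcal F_k$, the bit $x_{i,k}$ equals $x$ with probability $(1+x\theta_{i,k})/2$. The last fraction thus has mean $0$ and second moment $1/(1-\theta_{i,k}^2)\le16/7$. It follows that $U_{i,k}(v)$ is a martingale in $k$, and that
$$\sum_vp(v)\,\mathbb E\big[|U_{i,k+1}(v)-U_{i,k}(v)|^2\,\big|\,\mathcal F_k\big]\le9\cdot\frac{25}{16}s_k\cdot\frac{16}7\le33s_k .$$

Let $W_k(v)=\frac1n\sum_i\operatorname{Re}U_{i,k}(v)-1$. This is a martingale with $W_1(v)=0$, and each increment is an average of $n$ conditionally independent centered terms. Doob's $L^2$ inequality gives
$$\sum_vp(v)\,\mathbb E\max_kW_k(v)^2\le\frac{4\cdot33}n\,\mathbb E\sum_ks_k .$$

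Finally, $\bar\beta_k=\sum_vp(v)q_k(v)W_k(v)$ by (3). Jensen's inequality and the bound on the columns give
$$\sum_k\bar\beta_k^2\le\sum_vp(v)\sum_kq_k(v)^2W_k(v)^2\le\sum_vp(v)\max_kW_k(v)^2 .$$
Taking expectations completes the proof. $\square$

**Proof of Theorem 3.2.** Let $\xi_k=\bar y_k-\mu_k-\bar\beta_k$ and $\sigma^2=1/(n\kappa^2)=16/N$. Given $\mathcal F_k$, the variable $\xi_k$ is centered with variance at most $\sigma^2$, and $\bar\beta_k$ is fixed. By Lemma 3.3,
$$\mathbb E\|\bar y-Ap\|_2^2\le d\sigma^2+132/n\le148\,d/N .$$

Hoeffding's lemma gives $\mathbb Ee^{t\xi_k}\le e^{t^2\sigma^2/2}$ for all $t$. Hence $\mathbb E\max_k|\xi_k|\le\sigma\sqrt{2\log(2d)}$, a bound that needs no independence across $k$. Also $\mathbb E\max_k|\bar\beta_k|\le\sqrt{132/n}$. Adding the two proves the second claim. $\square$

### 3.2 A protocol with dimension-free error

The server now keeps a distribution $w$ on $[J]$ and trains it on the users' bits, one bit at a time. Its answer to a query is the average of its predictions during that round. The starting point comes from a one-bit frequency estimate, as in [BS15].

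For simpler notation, we describe the protocol with $2n$ users: $n$ *pilot* users and $n$ *main* users. Set
$$\sigma=\frac4{\sqrt N},\qquad h=\lceil n/2\rceil,\qquad\Lambda=\Lambda(N),\qquad\eta=\frac\epsilon{10}\sqrt{\frac\Lambda n}.$$
Let $\Pi$ be Euclidean projection onto the probability simplex. The protocol has a multiplicative version (M) and a gradient version (G).

> **Algorithm 2: $\epsilon$-LDP protocol for adaptive queries from $\mathcal C_2(1)$**
>
> 1. For each pilot user, the server draws a fresh uniform $u\in\{-1,1\}^J$. The user runs Algorithm 1 on the single query $u$ and returns a bit $x$. Let $\bar p$ be the average of the $n$ vectors $xu/\kappa$.
> 2. Initialize $w=w_0$, where
>    - (M): $w_0(v)$ is proportional to $\max(\bar p(v),0)+\sigma$;
>    - (G): $w_0=\Pi(\bar p)$.
> 3. For $k=1,\dots,d$:
>    1. Every main user $i$ receives $q_k$ and sends $x_{i,k}$ using Algorithm 1.
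>    2. The server draws a uniformly random sequence $i_1,\dots,i_h$ of distinct main users.
>    3. For $j=1,\dots,h$, it sets $m_{k,j}=\langle q_k,w\rangle$ and $g_{k,j}=x_{i_j,k}/\kappa-m_{k,j}$, and updates
>       - (M): $w(v)\leftarrow w(v)\,\dfrac{1+\eta\,g_{k,j}\,q_k(v)}{1+\eta\,g_{k,j}\,m_{k,j}}$ for all $v$;
>       - (G): $w\leftarrow\Pi\big(w+g_{k,j}\,q_k/n\big)$.
>    4. The server announces $\hat y_k=\frac1h\sum_{j=1}^hm_{k,j}$.

Steps 1 and 2 count as part of round 1. The protocol is $\epsilon$-LDP by Theorem 3.1, and it does not need to know $d$. In each round, a user evaluates the query at her input and performs $O(1)$ arithmetic operations. The server performs $O(nJ\log J)$.

**Theorem 3.4 (Main theorem).** *For all $n,d\ge1$, $J\ge2$, $r>0$ and $0<\epsilon\le1$, there is a polynomial-time $\epsilon$-LDP protocol for $n$ users, each sending at most one bit per round, such that for every $p$ and every $r$-bounded adaptive analyst,*
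$$\big(\mathbb E\|\hat y-Ap\|_2^2\big)^{1/2}\le C\,r\cdot\min\left\{1,\ \left(\frac{\log\big(2+J/(\epsilon\sqrt n)\big)}{n\epsilon^2}\right)^{1/4},\ \sqrt{\frac{\min(d,J)}{n\epsilon^2}}\right\}.$$

The proof goes through the regret of the learner against $p$,
$$\mathrm{Reg}=\sum_{k,j}g_{k,j}\,(\mu_k-m_{k,j}).$$
We first bound the error by the regret. Here the random order matters: it exposes the learner to the average bias of many users, which is small. We then bound the regret. The column constraint controls the second-order terms over the whole run, which is why $d$ does not appear.

**Lemma 3.5.** *In version (G), and in version (M) when $\Lambda\le n$,*
$$\mathbb E\|\hat y-Ap\|_2^2\le\frac2h\,\mathbb E\,\mathrm{Reg}+\frac{164}n .$$

*Proof.* First, $w$ stays in the simplex. This is clear for (G). For (M), if $w$ is in the simplex, then $|m_{k,j}|\le\|q_k\|_\infty\le1$, so
$$|g_{k,j}|\le5/\epsilon\qquad\text{and}\qquad|\eta\,g_{k,j}\,q_k(v)|\le1/2 .\tag{4}$$
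The update therefore keeps $w$ positive and normalized. The first bound in (4) holds for (G) too.

Put $e_{k,j}=\mu_k-m_{k,j}$. Condition on $\mathcal F_k$, and on the identities and round-$k$ bits of $i_1,\dots,i_{j-1}$. This determines $e_{k,j}$. The sequence of users is independent of the bits, and the bits are independent given $\mathcal F_k$. So the conditional mean of $g_{k,j}$ is $e_{k,j}+\gamma_{k,j}$, where $\gamma_{k,j}$ is the average of $\beta_{i,k}$ over the users not yet drawn. Hence
$$\mathbb E[g_{k,j}e_{k,j}]=\mathbb E\big[e_{k,j}^2+\gamma_{k,j}e_{k,j}\big]\ge\tfrac12\mathbb Ee_{k,j}^2-\tfrac12\mathbb E\gamma_{k,j}^2 .\tag{5}$$

Given only $\mathcal F_k$, the users not yet drawn form a uniformly random set of size $n-j+1\ge n/2$. Since $\beta_{i,k}^2\le16s_k$,
$$\mathbb E[\gamma_{k,j}^2\mid\mathcal F_k]\le\bar\beta_k^2+32s_k/n .$$
By Lemma 3.3, $\sum_k\mathbb E\gamma_{k,j}^2\le164/n$ for each $j$. Now sum (5) over $k$ and $j$, and use $(\hat y_k-\mu_k)^2\le\frac1h\sum_je_{k,j}^2$. $\square$

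**Lemma 3.6.** *In version (M) with $\Lambda\le n$, we have $\mathbb E\,\mathrm{Reg}\le53\sqrt{n\Lambda}/\epsilon$. In version (G), we have $\mathbb E\,\mathrm{Reg}\le21J/\epsilon^2$.*

*Proof.* A pilot user with input $v$ sends a bit with mean $\kappa u(v)$. Since the coordinates of $u$ are independent signs, $\mathbb E\bar p=p$. Each coordinate of $\zeta=\bar p-p$ satisfies $\mathbb E\zeta(v)^2\le1/(n\kappa^2)=\sigma^2$.

*Version (M).* For $|t|\le1/2$ we have $t-t^2\le\log(1+t)\le t$. By (4), step $(k,j)$ decreases $\mathrm{KL}(p\|w)$ by
$$\sum_vp(v)\log\big(1+\eta g_{k,j}q_k(v)\big)-\log\big(1+\eta g_{k,j}m_{k,j}\big)\ \ge\ \eta\,g_{k,j}(\mu_k-m_{k,j})-\frac{25\eta^2}{\epsilon^2}s_k .$$
Summing over all steps and using $\sum_ks_k\le1$ gives
$$\mathrm{Reg}\le\frac{\mathrm{KL}(p\|w_0)}\eta+\frac{25\,\eta h}{\epsilon^2}.\tag{6}$$

It remains to bound the initial divergence. Let $\Gamma=\sum_v(\max(\bar p(v),0)+\sigma)$ be the normalizing constant of $w_0$. Since $|\max(\bar p(v),0)-p(v)|\le|\zeta(v)|$, we have
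$$\mathbb E\,\Gamma\le1+2J\sigma,\qquad\frac{p(v)}{w_0(v)}\le\Gamma\Big(1+\frac{|\zeta(v)|}\sigma\Big).$$
By Jensen's inequality and $\Lambda\ge\log2$,
$$\mathbb E\,\mathrm{KL}(p\|w_0)\le\log(1+2J\sigma)+\log2=\log\big(2+16J/\sqrt N\big)\le5\Lambda .$$
Substituting this and the value of $\eta$ into (6), with $h\le n$, proves the first claim.

*Version (G).* Projection onto the simplex does not increase the distance to $p$. So step $(k,j)$ decreases $\|w-p\|_2^2$ by at least
$$\frac2n\,g_{k,j}(\mu_k-m_{k,j})-\frac{25}{n^2\epsilon^2}\|q_k\|_2^2 .$$
We have $\sum_k\|q_k\|_2^2\le J$ and $\mathbb E\|w_0-p\|_2^2\le J\sigma^2$. Therefore
$$\mathbb E\,\mathrm{Reg}\le\frac{nJ\sigma^2}2+\frac{25\,hJ}{2n\epsilon^2}\le\frac{21J}{\epsilon^2}.\qquad\square$$

**Proof of Theorem 3.4.** Suppose first that $2n$ users are available. Choose the protocol according to which term attains the minimum in $\rho(N)$.

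- If it is $1$, answer $0$ to every query. The error is $\|Ap\|_2\le1$.
- If it is $\sqrt{d/N}$, use Theorem 3.2.
- If it is $\sqrt{J/N}$, use version (G). By Lemmas 3.5 and 3.6, the mean squared error is at most $84J/N+164/n$.
- If it is $(\Lambda/N)^{1/4}$, then $\Lambda\le N\le n$, and we use version (M). By the same lemmas, the mean squared error is at most $212\sqrt{\Lambda/N}+164/n$.

In each case the mean squared error is $O(\rho(N)^2)$.

With only $n\ge2$ users, apply this with $\lfloor n/2\rfloor$ in place of $n$, which changes $\rho$ by at most a constant factor. If $n=1$, then $\rho(N)=1$ and we answer $0$. $\square$

### 3.3 On tightness of the bound

**Theorem 3.7.** *For all $n,d\ge1$, $J\ge2$, $r>0$ and $0<\epsilon\le1$, there is a matrix $A\in\mathcal C_2(r)$ on which every $\epsilon$-LDP protocol has offline $L_2$ error at least $c\,r\rho(N)$.*

*Proof.* Let $\Delta=N\rho(N)^2=\min\{N,\sqrt{N\Lambda},d,J\}$, where $\Lambda=\Lambda(N)$. We first find positive integers $K,t$ with
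$$Kt\le d,\qquad K2^t\le J,\qquad K\le2N/\Delta,\qquad Kt\ge\Delta/8.\tag{7}$$
If $\Delta\le2\sqrt N$, take $t=1$ and $K=\max(1,\lfloor\Delta/2\rfloor)$.

Otherwise, take $K=\lfloor N/\Delta\rfloor$ and $t=\lfloor\Delta^2/(2N)\rfloor$. Then $\Delta/8\le Kt\le\Delta/2$ and $K\le\sqrt N$. Also $t\le\Lambda/2$ and $J/\sqrt N>2$, so $2^t\le(2+J/\sqrt N)^{1/2}\le J/\sqrt N$. Thus (7) holds in both cases.

Identify part of the domain with $[K]\times\{-1,1\}^t$, and split the first $Kt$ rows into $K$ blocks of length $t$. The column of $(j,z)$ equals $z/\sqrt t$ in block $j$. All other entries of $A$ are zero.

Let $\lambda=\min\{1,\frac K{16}\sqrt{t/N}\}$. For a uniformly random $\omega=(\omega_1,\dots,\omega_K)\in(\{-1,1\}^t)^K$, set
$$p_\omega=(1-\lambda)\,\mathrm{Unif}\big([K]\times\{-1,1\}^t\big)+\frac\lambda K\sum_{j=1}^K\delta_{(j,\omega_j)} .$$
The first $Kt$ coordinates of $Ap_\omega$ equal $\lambda\omega/(K\sqrt t)$.

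Changing one block $\omega_j$ moves $p_\omega$ by at most $\lambda/K$ in total variation. By independence of the blocks, convexity of relative entropy, and Lemma 2.2 applied to the whole transcript,
$$I(\omega;T_d)\le\sum_jI(\omega_j;T_d\mid\omega_{-j})\le\frac{32N\lambda^2}K\le\frac{Kt}8 .$$
The $Kt$ signs of $\omega$ are independent, so their average mutual information with $T_d$ is at most $1/8$.

By Pinsker's inequality, any guess of a uniform sign from an observation with mutual information $I$ is wrong with probability at least $(1-\sqrt{2I})/2$. Guess $\omega$ by the signs of $\hat y$, and let $X\le Kt$ count the wrong guesses. By concavity, $\mathbb EX\ge Kt/4$. Hence
$$\mathbb E\|\hat y-Ap_\omega\|_2\ge\frac\lambda{K\sqrt t}\,\mathbb E\sqrt X\ge\frac\lambda{K\sqrt t}\cdot\frac{\mathbb EX}{\sqrt{Kt}}\ge\frac\lambda{4\sqrt K}.$$
Finally, (7) gives $\lambda^2/K=\min\{1/K,\ Kt/(256N)\}\ge\rho(N)^2/2048$. $\square$

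By Theorems 3.4 and 3.7, the optimal offline error and the optimal adaptive error are both $\Theta(r\rho(N))$. When $\log J\le N\le\min\{J,d^2/\log J\}$, this is $\Theta(r(\log J/N)^{1/4})$. So the factor $\log^{1/4}J$ in (1) cannot be removed.

## 4 LDP Protocols with Limited Participation

Let $\nu_k$ be the number of users called in round $k$. A protocol has *participation $b$* if $\mathbb E\sum_k\nu_k\le nb$ for every distribution and every analyst. Sequentially interactive protocols, which call each user at most once, have participation $1$. The adaptive protocol of [Bas19] is an example.

**Theorem 4.1.** *Let $b\in[d]$ and $N_b=Nb/d$.*

1. *There is an $\epsilon$-LDP protocol with adaptive $L_2$ error at most $Cr\rho(N_b)$ in which every user takes part in at most $b$ rounds.*
2. *If $J\ge64n^2(d+1)$, then every $\epsilon$-LDP protocol with participation $b$ has adaptive $L_2$ error at least*
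$$c\,r\cdot\min\Big\{1,\ N_b^{-1/4},\ \sqrt{d/N_b}\Big\}.$$
*This holds even if the queries are $r$ times the indicators of disjoint sets, fixed in advance but revealed one at a time.*

The lower bound uses the classes of a random partition as queries. Until a class is revealed, private messages carry almost no information about its mass. The server therefore cannot tell which rounds matter, and must spend users on all of them.

*Proof of part 1.* Split the rounds into $G=\lceil d/b\rceil$ consecutive blocks of length at most $b$. Form $G+1$ disjoint groups of $n'=\lfloor n/(G+1)\rfloor$ users. If $n'=0$, then $N_b\le3$ and answering $0$ suffices. Otherwise $n'\ge nb/(6d)$.

Run the protocols of Section 3 with $n'$ in place of $n$. One group serves as the pilot users. Each other group serves as the main users for one block, and the server keeps $w$ from block to block.

Given the transcript before a block, the inputs of its group are still independent samples from $p$. So Lemma 3.3 applies to each block, with both sums restricted to that block. Adding these bounds and using $\sum_ks_k\le1$ gives $\mathbb E\sum_k\bar\beta_k^2\le132/n'$. The proofs of Theorem 3.2 and of Lemmas 3.5 and 3.6 then apply unchanged. The error is $O(\rho(n'\epsilon^2))=O(\rho(N_b))$. $\square$

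*Proof of part 2.* Let $M=64n^2$. Partition the first $(d+1)M$ domain elements uniformly at random into classes $C_0,\dots,C_d$ of size $M$. For $k\ge1$, let $q_k$ be the indicator of $C_k$. Let $u_l$ be the uniform distribution on $C_l$. Set
$$\tau=\tfrac1{32}\min\{1,N_b^{-1/2}\},\qquad K=\min\{d,\lfloor1/\tau\rfloor\},\qquad t=\lfloor d/K\rfloor .$$
Fix disjoint sets $I_1,\dots,I_K\subseteq[d]$ of size $t$. Together they contain at least $d/2$ rounds.

Independently for each $j$, let $\omega_j=0$ with probability $1/2$, and let $\omega_j$ be uniform in $I_j$ otherwise. The data distribution is
$$p=(1-K\tau)\,u_0+\tau\sum_{j=1}^Ku_{\omega_j}.$$
For $k\in I_j$, the true answer $\mu_k$ is $\tau$ if $\omega_j=k$, and is $0$ otherwise.

Fix $k\in I_j$. Let $\delta_k$ be the total variation distance between the laws of (partition, $\omega_{-j}$, $T_k$) given $\omega_j=0$ and given $\omega_j=k$. We bound it in two steps.

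*Before round $k$.* Fix $\omega$. Let $\tilde u$ be uniform on $C_0\cup C_k\cup\dots\cup C_d$. Obtain $\tilde p$ from $p$ by replacing each of $u_0,u_k,\dots,u_d$ with $\tilde u$. Then $\tilde p$ depends on the partition only through $C_1,\dots,C_{k-1}$. It is also the same for $\omega_j=0$ and for $\omega_j=k$.

Let $Q$ be the law of (partition, $T_{k-1}$) when the inputs are drawn from $\tilde p$. The true law has density $\prod_iR_i$ with respect to $Q$, where
$$R_i=\frac{\langle\ell_{i,k-1},p\rangle}{\langle\ell_{i,k-1},\tilde p\rangle}.$$
Under $Q$, given $C_1,\dots,C_{k-1}$ and $T_{k-1}$, each remaining class $C_l$ is a uniformly random $M$-subset of the support of $\tilde u$. By privacy, we may rescale $\ell_{i,k-1}$ to take values in $[1,e]$. Then $\langle\ell_{i,k-1},u_l\rangle$ has conditional mean $\langle\ell_{i,k-1},\tilde u\rangle$ and variance at most $1/M$.

It follows that $\mathbb E_Q|R_i-1|\le M^{-1/2}$. The distance from the true law to $Q$ is therefore
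$$\mathbb E_Q\Big(1-\prod_iR_i\Big)_+\le\sum_i\mathbb E_Q(1-R_i)_+\le\frac n{\sqrt M}=\frac18 .$$
Since $Q$ is the same in both cases, the two laws of (partition, $\omega_{-j}$, $T_{k-1}$) are within distance $1/4$.

*During round $k$.* Given the partition and $\omega_{-j}$, the two data distributions are at distance $\tau$. The distance $\delta_k$ is at most $1/4$ plus the expected distance between the two conditional laws of round $k$, with the expectation taken given $\omega_j=0$. Lemma 2.2, Pinsker's inequality and Jensen's inequality give
$$\delta_k\le\frac14+\sqrt{16\,\epsilon^2\tau^2\,\mathbb E[\nu_k\mid\omega_j=0]}\le\frac14+\sqrt{32\,\epsilon^2\tau^2\,\mathbb E\nu_k}.$$
Over $k\in I_1\cup\dots\cup I_K$, the average of $\mathbb E\nu_k$ is at most $2nb/d$. So the average of $\delta_k$ is at most $\frac14+8\tau\sqrt{N_b}\le\frac12$.

*The error.* Say that $j$ *fails* if $|\hat y_k-\mu_k|\ge\tau/2$ for some $k\in I_j$. Then
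$$\mathbb P[j\text{ fails}]\ge\frac1{2t}\sum_{k\in I_j}\Big(\mathbb P\big[\hat y_k\ge\tfrac\tau2\,\big|\,\omega_j=0\big]+\mathbb P\big[\hat y_k<\tfrac\tau2\,\big|\,\omega_j=k\big]\Big)\ge\frac1{2t}\sum_{k\in I_j}(1-\delta_k).$$
The number $X\le K$ of failures thus has $\mathbb EX\ge K/4$. Consequently,
$$\mathbb E\|\hat y-Ap\|_2\ge\frac\tau2\,\mathbb E\sqrt X\ge\frac{\tau\sqrt K}8\ge\frac18\min\Big\{\tau\sqrt d,\ \sqrt{\tau/2}\Big\}.$$
Some fixed partition and some fixed $\omega$ give at least this error. Substituting the value of $\tau$ proves the claim. $\square$

For example, take $r=\epsilon=1$ and $J=128d^3$. By part 2, every sequentially interactive protocol with $n\le d$ users has error at least an absolute constant. By Theorem 3.4, $O(\alpha^{-4}\log(2d))$ users who take part in every round suffice for error $\alpha$.

More generally, suppose that $J\ge64n^2(d+1)$ and $\rho(N)=o(1)$. Then part 2 shows that any protocol with error $O(r\rho(N))$ needs participation $\Omega(d/\log J)$. In this regime, the $d$ bits per user in Algorithm 2 are optimal up to a factor $O(\log J)$. We leave open the gap of at most $\Lambda(N_b)^{1/4}$ between the two parts of Theorem 4.1, and the case $\epsilon>1$.
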